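\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The critical growth of the basic neighborhoods in non-null variable range
Markov random fields: application to influence windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a variable range Markov random field on $\Z$ every site has a finite
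neighborhood, but the sizes of these neighborhoods need not be bounded. We ask how
fast they can grow before the conditional probabilities stop determining the field,
and before the ``influence windows'' used in SNP association studies stop being
independent. We consider fields on a finite alphabet $A$ whose single-site
conditional probabilities are all at least $\eps\in(0,1/|A|)$. Put
$\rho=2\sqrt{\eps(1-(|A|-1)\eps)}+(|A|-2)\eps$ and $\gamma=-\log\rho$. We prove
that both properties hold if the left and right ranges of site $i$ are at most
$\gamma^{-1}(\log|i|+\log\log|i|)+O(1)$. We construct a field for which both fail,
the two dependent windows being half-lines, with ranges at most
$\gamma^{-1}(\log|i|+C\log\log|i|)$ for large $|i|$, where $C=C(\eps,|A|)$. In the
same class, the largest possible correlation length of a field with ranges bounded
by $R$ is $\rho^{-R}$, up to factors polynomial in $R$.
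\end{abstract}

\section{Introduction}

The extent of the dependence among genetic markers changes along a chromosome.
To describe this, \citet{bianchi2013} introduced variable range Markov random
fields, in which site $i$ depends on its $l_i$ nearest sites to the left and its
$r_i$ nearest sites to the right. They estimate these neighborhoods and the
corresponding conditional probabilities. They then cut the sequence at every gap
that no neighborhood crosses, and treat the resulting \emph{influence windows} as
independent. One would like to know that the estimated quantities describe the law
of the field, and that the windows are indeed independent. Neither is automatic,
because the model puts no uniform bound on $l_i$ and $r_i$.

In this paper we find the growth of the neighborhoods at which these two properties
can first fail, among fields whose conditional probabilities are bounded below by
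$\eps$. The critical range at site $i$ is
\[
 \gamma^{-1}\log|i|+\Theta(\log\log|i|),
\]
where $\gamma$ is minus the logarithm of the smallest Bhattacharyya coefficient of
two admissible conditional distributions. The result holds for every finite alphabet
$A$ and every $\eps\in(0,1/|A|)$. No symmetry, monotonicity or pairwise form of
the interaction is assumed.

The same estimates have two further consequences for this class of fields. They give
the exact exponential order of the distance over which dependence can persist when
the ranges are bounded. They also give a necessary and sufficient condition for
uniqueness in the class of fields arranged in layers of prescribed sizes.

The statistical literature on neighborhoods, such as \citet{csiszar2006} and
\citet{orlandi2011}, concerns their estimation. Uniqueness in one dimension has
been studied in the theory of Gibbs measures. The classical criterion asks that the
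interaction across the boundaries of a sequence of growing intervals stay bounded
\citep[Section~8.3]{georgii2011}, which need not hold when the ranges grow.
Doeblin's coupling succeeds on a block of length $R$ with probability
$(|A|\eps)^R$. It gives uniqueness for ranges $c\log|i|$ with
$c<1/\log(1/(|A|\eps))$, a constant strictly smaller than $1/\gamma$. That the
right order is logarithmic is to be expected from percolation and the Ising model
on wedges \citep{grimmett1983,chayes1986}, and from broadcasting on directed
acyclic graphs, where layers of logarithmic size are the borderline case
\citep{makur2020}. The former results concern particular models. The latter concern
directed networks, in which the noise does not bound the conditional probability of
a site given \emph{all} the others. General bounds on the correlation length, such
as that of \citet{kimura2024} for quantum chains, are exponential in the inverse
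temperature and do not identify the best exponent. We know of no earlier
determination of the critical constant, or of the order of the second term, for
general non-null fields.

Several of our tools are borrowed. Contraction by cross ratios goes back to
\citet{birkhoff1957}. The exchange identity \eqref{swap} is a form of the
cut-and-paste lemma of \citet{baryossef2004}, and changes of measure on disjoint
events are familiar from change-point problems \citep{lai1998}. Our examples are
marginals of restricted Boltzmann machines \citep{smolensky1986}, analyzed by a
Peierls argument.

Section~\ref{sec:model} describes the model and states the main theorem.
Section~\ref{sec:windows} deals with influence windows and bounded ranges. The
main theorem is proved in Section~\ref{sec:proof}, and the other two in
Section~\ref{sec:others}.

\section{Non-null variable range Markov random fields}\label{sec:model}

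Fix a finite alphabet $A$ with $|A|\ge2$ and a number $0<\eps<1/|A|$. Let $\cS$ be
the set of distributions on $A$ that give mass at least $\eps$ to every symbol, and
put
\[
 \rho=2\sqrt{\eps\bigl(1-(|A|-1)\eps\bigr)}+(|A|-2)\eps\in(0,1),
 \qquad \gamma=-\log\rho .
\]
Logarithms are natural. The positive constants $c,C,R_0$ depend only on $\eps$ and
$|A|$, and may differ between statements.

Let $\P$ be the law of a sequence $(X_i)_{i\in\Z}$ with values in $A$. It is a
\emph{variable range Markov random field} if, for each $i$, the conditional law of
$X_i$ given all the other variables has a version $K_i(\cdot\mid x)$ that depends
only on the restriction of $x$ to a finite set
$\Delta^i=\{i-l_i,\dots,i+r_i\}\setminus\{i\}$. By martingale convergence this
agrees with the definition of \citet{bianchi2013}.

\begin{definition}
The field is \emph{$\eps$-non-null} if $K_i(\cdot\mid x)\in\cS$ for all $i$ and
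$x$. It is \emph{determined} if no other probability on $A^\Z$ has the conditional
probabilities $(K_i)_{i\in\Z}$.
\end{definition}

In a non-null field all cylinders have positive probability. Hence the functions
$K_i$ are unique, and there is a smallest choice of $\Delta^i$, the \emph{basic
neighborhood} of $i$. We always make this choice.

\begin{definition}
A nonempty finite interval $S$ is a \emph{screen} if no site on one side of $S$ has
a site on the other side of $S$ in its basic neighborhood. The gap between $j$ and
$j+1$ is \emph{uncrossed} if $i+r_i\le j$ for all $i\le j$ and $i-l_i>j$ for all
$i>j$. The \emph{influence windows} are the intervals into which the uncrossed gaps
divide $\Z$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Let $\P$ be an $\eps$-non-null variable range Markov random field with
\[
 \max(l_i,r_i)\le\frac{\log|i|+\log\log|i|}{\gamma}+O(1)
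 \qquad\text{as }|i|\to\infty .
\]
Then $\P$ is determined and its influence windows are mutually independent.
\item[(b)] There is an $\eps$-non-null variable range Markov random field with
\[
 \max(l_i,r_i)\le\frac{\log|i|+C\log\log|i|}{\gamma}
 \qquad\text{for all large }|i|
\]
that is not determined. The gap between $0$ and $1$ is uncrossed, and yet there is
a function $f\colon A\to\{-1,0,1\}$ with $\Cov(f(X_i),f(X_j))\ge c$ for all
$i\le0<j$.
\end{enumerate}
\end{theorem}

\begin{remark}
A uniform lower bound on the conditional probabilities is needed. An Ising chain
on a half-line with nearest-neighbor couplings $J_k>0$ satisfying
$\sum_k e^{-2J_k}<\infty$ is not determined \citep[Section~6.1]{georgii2011},
although all its ranges are at most one.
\end{remark}

When the sizes of a sequence of screens are prescribed instead of the ranges, the
criterion is exact.

\begin{theorem}\label{layers}
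Let $w_1,w_2,\dots$ be positive integers. Divide $\{1,2,\dots\}$ into consecutive
intervals $S_1,S_2,\dots$ with $|S_k|=w_k$, and let $S_{-k}=\{1-i\colon i\in S_k\}$.
Consider the $\eps$-non-null variable range Markov random fields for which every
$S_k$ and $S_{-k}$ is a screen. All of them are determined if and only if
$\sum_k\rho^{w_k}=\infty$.
\end{theorem}

\section{Influence windows and the reach of dependence}\label{sec:windows}

Remark~2.2 of \citet{bianchi2013} asserts that variables on opposite sides of an
uncrossed gap are independent. Theorem~\ref{main}(b) shows that this can fail, even
for non-null fields, and part (a) gives a nearly optimal growth condition under
which it holds. In a non-null field the failure can only involve two infinite
windows. Indeed, by Lemma~\ref{finite} below, the conditional law of a finite window
given its complement is constant.

For a finite map of markers the corresponding question is how far dependence can
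travel inside a window. A pair of neighborhoods need not meet for their sites to be
strongly correlated. For $n\ge1$ define
\[
 \alpha_R(n)=\sup\bigl|\P(E\cap F)-\P(E)\P(F)\bigr| ,
\]
where the supremum is over all $\eps$-non-null fields with $l_i,r_i\le R$ for every
$i$, all $j\in\Z$, and all events $E\in\sigma(X_i\colon i\le j)$ and
$F\in\sigma(X_i\colon i\ge j+n)$.

\begin{theorem}\label{length}
For $R\ge R_0$,
\[
 \alpha_R(n)\le3\exp\Bigl(-\frac{c\,n\,\rho^R}{\log R}\Bigr)\quad\text{for all }n,
 \qquad
 \alpha_R(n)\ge c\quad\text{for }n\le\rho^{-R}R^{-C}.
\]
\end{theorem}

Thus the largest correlation length lies between $\rho^{-R}R^{-C}$ and a constant
times $\rho^{-R}\log R$. For SNP genotypes, $|A|=3$ and
$\rho=\eps+2\sqrt{\eps(1-2\eps)}$. If $\eps=0.1$, the largest correlation length
grows by a factor $1/\rho\approx1.50$ per unit of range, whereas Doeblin's bound
allows a factor $3.33$. The critical constant in Theorem~\ref{main} is then
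$1/\gamma\approx2.46$, against $0.83$ from Doeblin's bound.

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

We first prove the estimates needed for part (a), and then build the fields needed
for part (b). Until Lemma~\ref{hidden}, $\P$ is an arbitrary $\eps$-non-null
variable range field.

\begin{lemma}\label{finite}
For a finite interval $V$ and $\omega\in A^\Z$, there is a unique positive
distribution $\P_V^\omega$ on $A^V$ whose single-site conditional laws are
$K_i(\cdot\mid x_V\omega_{V^c})$, $i\in V$. Under any probability with conditional
probabilities $(K_i)$, it is the conditional law of $X_V$ given
$X_{V^c}=\omega_{V^c}$. If $S\subset V$ is a screen, then under $\P_V^\omega$ the
variables to its left and to its right are independent given $X_S$.
\end{lemma}

\begin{proof}
The ratio of the probabilities of two configurations can be computed from
single-site conditional laws, by changing one site at a time. This gives uniqueness.
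Let $U$ be any finite set containing $V$ and the neighborhoods of its sites. The law
of $X_V$ given $X_{U\setminus V}=\omega_{U\setminus V}$ has the required conditional
laws, so it does not depend on $U$. Letting $U\uparrow\Z$ gives the second
assertion. Finally, write $x=(y,s,w)$ for the parts to the left of, on, and to the
right of $S$. The ratio $\P_V^\omega(y,s,w)/\P_V^\omega(y',s,w)$ involves only the
$K_i$ of sites to the left of $S$, so it does not depend on $w$.
\end{proof}

Since $\cS$ is convex, under $\P_V^\omega$ the law of one site given any set of
other sites belongs to $\cS$.

\begin{definition}
The \emph{Bhattacharyya coefficient} of two distributions on $A$ is
$B(p,q)=\sum_a\sqrt{p(a)q(a)}$. For $\nu=\P_V^\omega$ and disjoint intervals $I<I'$
in $V$, write $\nu(u,v)=\nu(X_I=u,X_{I'}=v)$ and put
\[
 \tau(I,I')=\min_{u,u',v,v'}
 \sqrt{\frac{\nu(u,v')\,\nu(u',v)}{\nu(u,v)\,\nu(u',v')}}\ \le 1 .
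\]
\end{definition}

The extreme points of $\cS$ give mass $1-(|A|-1)\eps$ to one symbol and $\eps$ to
the others. Two distinct extreme points have coefficient $\rho$, and $B$ is concave
in each argument. Therefore
\begin{equation}\label{bhat}
 \rho\le B(p,q)\le1\qquad\text{for all }p,q\in\cS .
\end{equation}

\begin{lemma}\label{contract}
Let $I_0<\dots<I_n$ be screens in $V$, and let $\nu=\P_V^\omega$. If $E$ depends
only on the sites up to $\max I_0$, and the nonempty events $F,F'$ only on the sites
from $\min I_n$ on, then
\[
 |\nu(E\mid F)-\nu(E\mid F')|\le\prod_{k=1}^n\bigl(1-\tau(I_{k-1},I_k)\bigr).
\]
The same holds with left and right exchanged.
\end{lemma}

\begin{proof}
By Lemma~\ref{finite}, the sequence
$X_{\ge\min I_n},X_{I_n},\dots,X_{I_0},X_{\le\max I_0}$ is a Markov chain. Take two
rows $\nu(\cdot\mid v)$ and $\nu(\cdot\mid v')$ of the transition matrix from $I_k$
to $I_{k-1}$. Let $\xi\le1\le\xi'$ be the smallest and the largest value of their
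ratio, so that $\xi/\xi'\ge\tau(I_{k-1},I_k)^2$. Then
\[
 \sum_u\min\{\nu(u\mid v),\nu(u\mid v')\}\ge\max(\xi,1/\xi')
 \ge\sqrt{\xi/\xi'}\ge\tau(I_{k-1},I_k).
\]
Hence this step contracts total variation by the factor $1-\tau(I_{k-1},I_k)$.
\end{proof}

\begin{lemma}\label{determ}
Let $\dots<I_{-1}<I_0<I_1<\dots$ be screens. Suppose that
$\tau(I_{k-1},I_k)\ge\tau_k\ge0$ for every $V\supset I_{k-1}\cup I_k$ and every
$\omega$, and that $\sum_{k>0}\tau_k=\sum_{k<0}\tau_k=\infty$. Then $\P$ is
determined. Moreover, if $V_n$ is the set of sites strictly between $I_{-n}$ and
$I_n$, then $\P_{V_n}^\omega(E)\to\P(E)$ for every cylinder event $E$ and every
$\omega$.
\end{lemma}

\begin{proof}
Choose $m$ such that $E$ depends only on $V_m$, and let $n>m$. Since $I_{-n}$ and
$I_n$ are screens, $\P_{V_n}^\omega(E)$ depends only on $u=\omega_{I_{-n}}$ and
$v=\omega_{I_n}$. It equals $\P^\omega_{V_n\cup I_n}(E\mid X_{I_n}=v)$, so by
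Lemma~\ref{contract} a change of $v$ alters it by at most
$\prod_{k=m+1}^n(1-\tau_k)$. A symmetric bound holds for $u$. Its oscillation in
$\omega$ therefore tends to zero. By Lemma~\ref{finite}, every probability with
conditional probabilities $(K_i)$ gives $E$ an average of these values.
\end{proof}

The next proposition is the main estimate. Part (i) produces the constant $\gamma$.
Part (ii) shows that the contributions of about $R/\log R$ overlapping screens can
be added, and it produces the $\log\log$ term.

\begin{proposition}\label{cross}
Let $\nu=\P_V^\omega$, and let $I<J<I'$ be disjoint intervals in $V$.
\begin{enumerate}
\item[(i)] If $J$ is a screen, then $\tau(I,I')\ge\rho^{|J|}$.
\item[(ii)] If $|J|=2R$ with $R\ge R_0$, and every subinterval of $J$ of length $R$
is a screen, then $\tau(I,I')\ge c\,\rho^RR/\log R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u,u',v,v'$ attain the minimum that defines $\tau=\tau(I,I')$. Let $P,Q,M,N$ be
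the laws of $X_J$ given that $(X_I,X_{I'})$ equals $(u,v)$, $(u',v')$, $(u,v')$,
$(u',v)$, respectively. Number the sites of $J$ from $1$, and consider a screen
$S=\{t+1,\dots,t+R\}\subset J$. Write configurations on $J$ as $(y,s,w)$, with $s$
on $S$. Conditional independence given $X_S$ lets us exchange the right-hand parts
of two configurations that agree on $S$, which gives
\begin{equation}\label{swap}
 P(y,s,w)\,Q(y',s,w')=\tau^2\,M(y,s,w')\,N(y',s,w).
\end{equation}

Let $Y\sim P$ and $Y'\sim Q$ be independent, and put $y=Y_{1:t}$ and $y'=Y'_{1:t}$.
For $i=t+1,\dots,t+R$ in turn, define the laws at site $i$
\[
 p_i=P(\cdot\mid y,s_{t+1:i-1}),\qquad q_i=Q(\cdot\mid y',s_{t+1:i-1}),\qquad
 g_i=\frac{\sqrt{p_iq_i}}{B_i},
\]
where $B_i=B(p_i,q_i)$, and draw $s_i$ from $g_i$. Then draw
$w\sim P(\cdot\mid y,s)$ and $w'\sim Q(\cdot\mid y',s)$, and set
\[
 Z_t=(y,s,w'),\qquad Z'_t=(y',s,w).
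\]
The conditional laws of $Z_t$ given $Y'$, and of $Z'_t$ given $Y$, are
\[
 \mu(y,s,w')=P(y)\prod_i g_i(s_i)\;Q(w'\mid y',s),\qquad
 \mu'(y',s,w)=Q(y')\prod_i g_i(s_i)\;P(w\mid y,s).
\]
Since $g_i^2=p_iq_i/B_i^2$, identity \eqref{swap} yields
\[
 \prod_{i\in S}B_i=\tau\sqrt{\frac{M(Z_t)}{\mu(Z_t)}\cdot\frac{N(Z'_t)}{\mu'(Z'_t)}} .
\]
Let $E,E'\subset A^J$ be sets that may depend on $Y'$ and on $Y$, respectively. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
 \E\Bigl[\mathbf 1\{Z_t\in E,\ Z'_t\in E'\}\prod_{i\in S}B_i\Bigr]
 \le\tau\sqrt{\E M(E)\;\E N(E')} .
\end{equation}
We have $B_i\ge\rho$ by \eqref{bhat}. Taking $S=J$ and $E=E'=A^J$ proves (i).

For (ii) we may assume that $\tau\le R\rho^R$. By compactness there is
$\delta=\delta(\eps,|A|)>0$ with the following property. If $p,q\in\cS$ satisfy
$B(p,q)\le\sqrt\rho$ and $g=\sqrt{pq}/B(p,q)$, then $B(g,p)\le e^{-\delta}$ and
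$B(g,q)\le e^{-\delta}$. Indeed, $g=p$ or $g=q$ would force $p=q$. Choose
$h=\lceil C\log R\rceil$, with $C$ and $R_0$ so large that $h\le R$ and
\begin{equation}\label{hchoice}
 R\rho^{h/4}+e^{-\delta h/4}+Re^{-\delta h/2}\le\tfrac14 .
\end{equation}
Perform the construction above for each $t$ in
$\mathcal T=\{0,h,2h,\dots\}\cap[0,R]$, using the same $Y$ and $Y'$.

Call $i\in S$ \emph{exceptional} if $B_i>\sqrt\rho$. If at least $h/2$ sites are
exceptional, then $\prod_iB_i\ge\rho^{R-h/4}$. By \eqref{cs},
$\E\prod_iB_i\le\tau\le R\rho^R$, so this event has probability at most
$R\rho^{h/4}$.

Given $Y'$, regard $p_i$ and $g_i$ as functions of the first $i-1$ coordinates of a
configuration $x\in A^J$, by substituting $x_{1:t}$ for $y$ and $x_{t+1:i-1}$ for
$s_{t+1:i-1}$. Define
\[
 F_t=\Bigl\{x\colon\prod_{i=t+1}^{t+h}\frac{g_i(x_i)}{p_i(x_i)}>e^{\delta h/2}\Bigr\}.
\]
This set depends only on the coordinates $x_{1:t+h}$. The product has mean one under
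$P$, so $P(F_t)\le e^{-\delta h/2}$. On the other hand, in the construction of $Z_t$
the variable
\[
 \prod_{i=t+1}^{t+h}\frac{\sqrt{p_i(s_i)/g_i(s_i)}}{B(g_i,p_i)}
\]
has mean one. It is at least $e^{-\delta h/4}e^{\delta h/2}$ when $Z_t\notin F_t$
and fewer than $h/2$ sites are exceptional. Hence
\[
 \Pr(Z_t\notin F_t)\le R\rho^{h/4}+e^{-\delta h/4}.
\]
If $t'<t$ belong to $\mathcal T$, then $F_{t'}$ depends only on the first $t$
coordinates. Given $Y'$, the first $t$ coordinates of $Z_t$ are distributed
according to $P$. Thus $\Pr(Z_t\in F_{t'})\le e^{-\delta h/2}$.

The sets $E_t=F_t\setminus\bigcup_{t'<t}F_{t'}$, $t\in\mathcal T$, are disjoint for
each value of $Y'$, and $\Pr(Z_t\in E_t)\ge3/4$ by \eqref{hchoice}. Exchanging the
roles of $P$ and $Q$ gives sets $E'_t$, disjoint for each value of $Y$, with
$\Pr(Z'_t\in E'_t)\ge3/4$. Summing \eqref{cs} over $t$ and using Cauchy--Schwarz
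again,
\[
 \tfrac12|\mathcal T|\rho^R
 \le\tau\sum_{t\in\mathcal T}\sqrt{\E M(E_t)\,\E N(E'_t)}\le\tau .
\]
Since $|\mathcal T|\ge R/h$, this proves (ii).
\end{proof}

We turn to the examples. Fix two symbols $a_+\ne a_-$, and let $\pi_\pm$ be the
extreme point of $\cS$ that favors $a_\pm$. For $0\le\theta\le1$ put
\[
 z(\theta)=\sum_a\pi_+(a)^\theta\pi_-(a)^{1-\theta},\qquad
 \pi_\theta=\pi_+^\theta\pi_-^{1-\theta}/z(\theta).
\]
The function $\log z$ is strictly convex and symmetric about $1/2$, with
$z(0)=z(1)=1$ and $z(1/2)=\rho$. In particular $z\le1$, so $\pi_\theta\in\cS$. It
also follows that
\[
 \kappa=-\log z(1/4)-\gamma/2\in(0,\gamma/2].
\]
Let $f=\mathbf 1_{a_+}-\mathbf 1_{a_-}$ and $\lambda=1-|A|\eps$. The mean of $f$
under $\pi_\pm$ is $\pm\lambda$, and under any element of $\cS$ it lies in
$[-\lambda,\lambda]$.

Introduce hidden spins $\sigma_t\in\{+1,-1\}$, $t\ge0$. Give each site $i\ge1$ a
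nonempty finite \emph{list} of indices, with repetitions allowed, in such a way that
each index occurs in finitely many lists. Let $\theta_i$ be the fraction of the
entries $t$ in the list of $i$ for which $\sigma_t=+1$. For $T\ge1$, let $\mu_T$ be
the following joint law. Fix $\sigma_t=+1$ for $t\ge T$, and choose the remaining
spins with probability proportional to
\[
 W=\prod_{i\ge1}z(\theta_i),
\]
a product in which all but finitely many factors equal one. Given the spins, let the
$X_i$ be independent with laws $\pi_{\theta_i}$. Let $\P^+$ be a weak limit point of
the laws of $(X_i)_{i\ge1}$ as $T\to\infty$, and let $\P^-$ be its image under the
exchange of $a_+$ and $a_-$.

\begin{lemma}\label{hidden}
The laws $\P^+$ and $\P^-$ have the same conditional probabilities $K_i$. These
take values in $\cS$, and $K_i$ depends only on the sites whose lists share an index
with the list of $i$. If $\mu_T(\theta_i=1)\ge3/4$ for all $T$, then
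$\E^+f(X_i)=-\E^-f(X_i)\ge\lambda/2$.
\end{lemma}

\begin{proof}
Let $e_{jt}$ be the fraction of the list of $j$ occupied by $t$. Only finitely many
sites have an index smaller than $T$ in their lists, and the other sites are
independent of everything else under $\mu_T$. In the joint law of the former sites
and the spins, the factors $z(\theta_j)$ cancel, leaving a weight proportional to
$\prod_t\prod_j\pi_{\pm}(x_j)^{e_{jt}}$, where the sign is that of $\sigma_t$. We
can sum over each $\sigma_t$, $t<T$, separately. Once $T$ exceeds all the indices in
the list of $i$, the law of $X_i$ given the other sites is thus proportional to
\[
 \prod_{t\colon e_{it}>0}
 \Bigl(\prod_j\pi_+(x_j)^{e_{jt}}+\prod_j\pi_-(x_j)^{e_{jt}}\Bigr).
\]
This law depends only on the stated sites and not on $T$, so it passes to the limit.
It is invariant under the exchange of $a_+$ and $a_-$. It belongs to $\cS$, since
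conditioning also on the spins shows that it is an average of laws $\pi_\theta$.
Finally, the mean of $f(X_i)$ is at least $\frac34\lambda-\frac14\lambda$.
\end{proof}

We now choose the lists so that a change of sign forces $\theta_i=1/2$ along almost
a whole range, while every further change of sign has an additional cost. Divide
$\{1,2,\dots\}$ into consecutive blocks $U_1,U_2,\dots$, with sizes $b_t$ and first
sites $m_t$, and let $\phi(i)=t$ for $i\in U_t$. Let $D_1\le D_2\le\cdots$ be
positive integers and put $\psi(i)=i+D_i$. Give site $i$ the list
\begin{equation}\label{list}
 \bigl(\phi(i)-1,\ \phi(i),\ \phi(\psi(i))-1,\ \phi(\psi(i))\bigr).
\end{equation}
The index $t$ occurs in this list only if $i$ or $\psi(i)$ lies in
$U_t\cup U_{t+1}$, where $U_0=\emptyset$ and $b_0=0$. So the sites whose lists
contain $t$ lie in the interval that ends at $k=\max U_{t+1}$ and has length
\begin{equation}\label{range}
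 D_k+b_t+b_{t+1}.
\end{equation}

Describe the spins by the set $\Gamma=\{t\ge1\colon\sigma_{t-1}\ne\sigma_t\}$. Under
$\mu_T$ it ranges over all subsets of $\{1,\dots,T\}$, with probability proportional
to $W=W(\Gamma)$. Put
\[
 J_i=\{\phi(i),\dots,\phi(\psi(i))\},\qquad
 n_t=\#\{i\ge1\colon i<m_t\le\psi(i)\}.
\]
Say that two indices, possibly equal, are \emph{linked} if some $J_i$ contains both.
List $\Gamma$ in increasing order and split it between successive elements that are
not linked. The pieces are the \emph{clusters} of $\Gamma$, and a cluster is
\emph{odd} if it has an odd number of elements. Both endpoints of $J_i$ are
nondecreasing in $i$. Therefore, if $\Gamma\cap J_i=\emptyset$, no cluster has
elements on both sides of $J_i$.

\begin{proposition}\label{peierls}
Suppose that the lists are given by \eqref{list} and that
\begin{equation}\label{H}
 \sum_{t\text{ linked to }s}e^{-\kappa b_t}\le\frac1{64}
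 \qquad\text{for every }s\ge1.
\end{equation}
Then for all $T,i,t\ge1$,
\[
 \mu_T(\Gamma\cap J_i\ne\emptyset)\le\frac1{32},\qquad
 \mu_T(\text{an odd cluster begins at }t)\le2e^{-\kappa b_t}\rho^{n_t}.
\]
\end{proposition}

\begin{proof}
The set $\Gamma\cap J_i$ determines the four spins in \eqref{list} up to a common
sign. Hence it determines $z(\theta_i)$, which equals one if the set is empty. Also,
$\Gamma\cap J_i$ is contained in a single cluster. It follows that
$W(\Gamma)=W(G)W(\Gamma\setminus G)$ whenever $G$ is a cluster of $\Gamma$. The map
$\Gamma\mapsto\Gamma\setminus G$ is injective on such configurations, so
\begin{equation}\label{delete}
 \mu_T(G\text{ is a cluster of }\Gamma)\le W(G).
\end{equation}

To bound $W(G)$, take the spins with $\Gamma=G$ and put
$v_i=(\sigma_{\phi(i)-1}+\sigma_{\phi(i)})/2$. Then $v_i=0$ exactly when
$\phi(i)\in G$, and $\theta_i=\frac12+\frac14(v_i+v_{\psi(i)})$. The quantity
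$-\log z(\theta_i)$ equals $0$ if $v_i=v_{\psi(i)}\ne0$. It equals $\gamma/2+\kappa$
if exactly one of $v_i,v_{\psi(i)}$ is zero, and $\gamma$ in the remaining cases. In
every case it is at least
$\frac\gamma2|v_i-v_{\psi(i)}|+\kappa\mathbf 1\{v_i=0\}$. Therefore
\[
 -\log W(G)\ge\frac\gamma2\sum_{i\ge1}|v_i-v_{\psi(i)}|+\kappa\sum_{s\in G}b_s .
\]
Suppose that $G$ is odd and begins at $t$. Then $v_i=-1$ for $i<m_t$, and $v_i=1$
for large $i$. Since $\psi$ is injective and $\psi(i)>i$, the $n_t$ sites with
$i<m_t\le\psi(i)$ have disjoint orbits $i,\psi(i),\psi(\psi(i)),\dots$ Each orbit
contributes at least $2$ to the first sum. Thus
$W(G)\le\prod_{s\in G}e^{-\kappa b_s}$ for every $G$, with an additional factor
$\rho^{n_t}$ if $G$ is odd and begins at $t$.

A cluster containing a given index $r$ consists of $r$ and two chains of links,
one on each side. By \eqref{H}, the sum of $\prod_{s\in G}e^{-\kappa b_s}$ over all
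possible clusters containing $r$ is at most
\[
 e^{-\kappa b_r}(1-1/64)^{-2}\le2e^{-\kappa b_r}.
\]
Together with \eqref{delete}, taking $r=t$ gives the second bound. For the first,
sum over $r\in J_i$ and use \eqref{H}, noting that all these indices are linked to
$\phi(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We treat the two parts in turn.

\medskip
\noindent\emph{(a) Slow growth.}
Put $R_j=\lceil\gamma^{-1}(j\log2+\log j)\rceil+k_0$. For a suitable integer $k_0$
and all large $j$, every site with $|i|\le2^{j+2}$ has ranges at most $R_j$, and
every other site has ranges smaller than $|i|/2$. Hence every subinterval of
$[2^j,2^{j+1})$ of length $R_j$ is a screen. Place $\lfloor2^j/(3R_j)\rfloor$ such
screens in this interval, with $2R_j$ sites between successive ones. By
Proposition~\ref{cross}(ii), the lower bounds for $\tau$ over the successive pairs
add up to at least a constant times
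\[
 \frac{2^j}{R_j}\cdot\frac{\rho^{R_j}R_j}{\log R_j},
\]
which is of order $1/(j\log j)$. The sum over $j$ diverges. The same construction
works on the negative half-line, and we take $\tau_k=0$ for the remaining pairs of
successive screens. By Lemma~\ref{determ}, $\P$ is determined.

If a gap is uncrossed, the product of the marginals of $\P$ on its two sides has
conditional probabilities $(K_i)$, and so it equals $\P$. As this holds at every
uncrossed gap, the windows are mutually independent.

\medskip
\noindent\emph{(b) Faster growth.}
Let $\ell(i)=\log(i+i_0)$, where $i_0$ will be large. Use the lists \eqref{list}
with
\[
 D_i=\Bigl\lceil\frac{\ell(i)+2\log\ell(i)}{\gamma}\Bigr\rceil,\qquad
 b_t=\Bigl\lceil\frac{2\log\ell(m_t)}{\kappa}\Bigr\rceil ,
\]
the blocks being defined recursively from $m_1=1$. All the estimates below are
uniform in the sites and indices once $i_0$ is large enough.

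If $s<t$ are linked, then $m_t\le\psi(\max U_s)$, so
$m_t-m_s\le b_s+D_{m_s+b_s}\le2\ell(m_s)/\gamma$. Consequently any index $s$ is
linked to at most $4\ell(m_s)/\gamma+1$ indices $t$, and each of them satisfies
$\ell(m_t)\ge\ell(m_s)/2$. Since $e^{-\kappa b_t}\le\ell(m_t)^{-2}$ and
$\ell\ge\log i_0$, condition \eqref{H} holds for large $i_0$.

If $\max(0,m_t-D_{m_t})<i<m_t$, then $D_i\ge D_{m_t}-1$, and so $\psi(i)\ge m_t$.
This gives $n_t\ge\min(m_t,D_{m_t})-1$. By Proposition~\ref{peierls}, the
probability that there is an odd cluster is at most
\[
 \frac{2}{(\log i_0)^2}\sum_{j\ge1}
 \Bigl(\rho^{j-1}+\frac{\rho^{-1}}{(j+i_0)\log^2(j+i_0)}\Bigr)\le\frac18
\]
for large $i_0$. If there is no odd cluster and $\Gamma\cap J_i=\emptyset$, then
$\Gamma$ has an even number of elements to the right of $J_i$, and $\theta_i=1$.
Hence $\mu_T(\theta_i=1)\ge3/4$ for all $i$ and $T$. By Lemma~\ref{hidden},
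$\E^+f(X_i)\ge\lambda/2$ for every $i\ge1$.

Let $\widetilde\P^\pm$ be the image of $\P^\pm$ under the reflection
$i\mapsto1-i$. The laws $\widetilde\P^+\otimes\P^+$ and $\widetilde\P^-\otimes\P^-$
on $A^\Z$ are different and have the same conditional probabilities, which take
values in $\cS$. Their average $\P$ has these conditional probabilities too, so it
is an $\eps$-non-null field that is not determined. The gap between $0$ and $1$ is
uncrossed. Under $\P$ every $f(X_i)$ has mean zero, and for $i\le0<j$,
\[
 \Cov\bigl(f(X_i),f(X_j)\bigr)=\E^+f(X_{1-i})\;\E^+f(X_j)\ge\lambda^2/4 .
\]
Finally, Lemma~\ref{hidden} and \eqref{range} give
\[
 \max(l_i,r_i)\le\frac{\log|i|}{\gamma}
 +\Bigl(\frac2\gamma+\frac4\kappa\Bigr)\log\log|i|+O(1),
\]
so we can take $C=3+4\gamma/\kappa$.
\end{proof}

\section{Proofs of Theorems~\ref{layers} and~\ref{length}}\label{sec:others}

\begin{proof}[Proof of Theorem~\ref{layers}]
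If $\sum_k\rho^{w_k}=\infty$, the series diverges along the odd or along the even
values of $k$. Use the screens $S_{\pm k}$ of the other parity in
Lemma~\ref{determ}. Proposition~\ref{cross}(i) gives
$\tau(S_{k-1},S_{k+1})\ge\rho^{w_k}$, and likewise on the negative half-line. So the
field is determined.

If the series converges, give each site of $S_k$ the list $(k-1,k)$. By
Lemma~\ref{hidden}, its neighborhood is contained in $S_k$ and the adjacent
intervals, so each $S_k$ is a screen. Under $\mu_T$ the events
$\{\sigma_{k-1}\ne\sigma_k\}$, $1\le k\le T$, are independent, with probabilities
$\rho^{w_k}/(1+\rho^{w_k})$. For $i\in S_k$ and $k$ large we get
$\mu_T(\theta_i\ne1)\le\sum_{j\ge k}\rho^{w_j}\le1/4$. Thus $\P^+\ne\P^-$, and the
field $\widetilde\P^+\otimes\P^+$ is not determined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{length}]
If all ranges are at most $R$, every interval of length $R$ is a screen. Put
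$I_k=\{j-R+1,\dots,j\}+3Rk$ for $k\in\Z$. By Proposition~\ref{cross}(ii),
$\tau(I_{k-1},I_k)\ge\tau_*:=c\rho^RR/\log R$. For $k=\lfloor n/(3R)\rfloor$ we have
$\min I_k\le j+n$. If $E$ and $F$ are cylinder events as in the definition of
$\alpha_R(n)$, Lemma~\ref{contract} gives, for all large $V$,
\[
 \bigl|\P_V^\omega(E\cap F)-\P_V^\omega(E)\P_V^\omega(F)\bigr|
 \le(1-\tau_*)^{\lfloor n/(3R)\rfloor}\le3e^{-n\tau_*/(3R)} .
\]
By Lemma~\ref{determ} this inequality passes to $\P$, and by approximation it
extends to general $E$ and $F$.

For the lower bound, use the lists \eqref{list} with the constant values
$b_t=b=\lceil2\kappa^{-1}\log R\rceil$ and $D_i=D=R-2b$. By \eqref{range} the ranges
are at most $R$. Each index is linked to at most $2R+1$ indices and
$e^{-\kappa b}\le R^{-2}$, so \eqref{H} holds for large $R$. Moreover,
$n_t=\min(m_t-1,D)$ and $\rho^D\le\rho^{R-2}R^{4\gamma/\kappa}$.

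Let $1\le n\le\rho^{-R}R^{-4\gamma/\kappa}$. By Proposition~\ref{peierls}, the
probability that an odd cluster begins before $\phi(n+1)$ is at most
\[
 2R^{-2}\Bigl(\frac1{1-\rho}+n\rho^D\Bigr)\le\frac1{16}
\]
for large $R$. The probability that $\Gamma$ meets $J_1\cup J_{n+1}$ is also at most
$1/16$. Outside these two events, $\theta_1=\theta_{n+1}\in\{0,1\}$. Hence
\[
 \E^\pm\bigl[f(X_1)f(X_{n+1})\bigr]\ge\tfrac78\lambda^2-\tfrac18\lambda^2 .
\]
Extend $(\P^++\P^-)/2$ to $\Z$ by independent uniform variables at the sites
$i\le0$. The result is an $\eps$-non-null field with ranges at most $R$, in which
$f(X_1)$ and $f(X_{n+1})$ have mean zero and covariance at least $3\lambda^2/4$.
Since $f$ is a difference of two indicators, $\alpha_R(n)\ge3\lambda^2/16$.
\end{proof}

\section*{Discussion}

For fields whose conditional probabilities are bounded below, we identified the
growth of the basic neighborhoods at which those probabilities can cease to
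determine the law. It is also the growth at which an uncrossed gap can cease to
imply independence. The first term of the critical range is exact, and the second
is known up to a constant factor.

The coefficient of $\gamma^{-1}\log\log|i|$ lies between $1$ and
$2+4\gamma/\kappa$, and we have not found its value. In our examples most of the
loss comes from the blocks, which have length of order $\log R$ at range $R$ in
order to make additional changes of sign unlikely. We do not know whether a loss of
this order can be avoided.

The results describe the worst case and are asymptotic in the range. They do not say
that a typical SNP map has a long correlation length. The examples also use
interactions among many sites at once, and the critical constant for fields with
only pair interactions remains open.

\end{document}
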